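# Transformers as Tempered Game Players: A Phase Transition of In-context Game-playing at Decoding Temperature One

Claude

*Autonomous unpublished manuscript*

## Abstract

A pre-trained transformer can play zero-sum Markov games in context by reproducing V-learning. The existing guarantee draws actions from the model's output distribution, while deployed models are often sampled at a temperature $\tau\neq1$. This work shows that $\tau=1$ is a critical point. For every $\tau>1$, self-play in matching pennies almost surely drives a player to a pure action, and even V-learning's averaged output stays far from Nash equilibrium. Slightly below one, the same model does what V-learning cannot: the strategies it actually plays approach equilibrium. With $1-\tau\asymp G^{-1/6}$, their Nash gap after $G$ episodes is $\tilde O(G^{-1/6})$ in normal-form games and in reachable Markov games. For $2\times2$ games, a matching lower bound holds throughout a range of temperatures that includes $\tau=1$. The key step shows that cooling makes a Rényi divergence of order $1/\tau$ a Lyapunov function.

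## 1 Introduction

Transformers pre-trained on the histories of a learning algorithm can run that algorithm on new tasks without parameter updates (Laskin et al., 2022; Lin et al., 2023). Shi et al. (2024) brought this idea to competitive games under the name *in-context game-playing* (ICGP). They construct a transformer that reproduces V-learning (Jin et al., 2021) on every context. They also prove that two pre-trained players, each seeing only her own actions and rewards, can output an approximate Nash equilibrium (NE).

Between a model and its action there is a decoder, which usually has a temperature. This work asks: *what does the decoding temperature do to an in-context game player?*

The question has no counterpart for V-learning as an ordinary program. Such a program knows its sampling probabilities and divides by them, so a temperature only rescales its learning rate. The transformer, in contrast, rebuilds those probabilities from a context that does not record the temperature. It samples from one distribution and importance-weights by another, and the resulting bias feeds back into all later play.

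The contributions are as follows. A review of related work is given in Appendix B.1.

- **Cooling stabilizes play.** Just below $\tau=1$, the known guarantee for the averaged output degrades continuously. In addition, the *last iterate* approaches NE, although the model was never trained to converge. Both conclusions tolerate errors in the model's logits.
- **The rate is determined.** In $2\times2$ games, the worst-case last-iterate gap has order $\min\{1,\ (1-\tau)+G^{-1/4}(1-\tau)^{-1/2}\}$ for $\tau\le1$ near one. It is therefore constant at $\tau=1$, and its minimum has order $G^{-1/6}$.
- **Heating destroys mixing.** For every $\tau>1$ and every normal-form game, every pure profile is the limit of play with positive probability. In matching pennies, a player becomes deterministic with probability one.

## 2 A Theoretical Framework for Tempered Game Playing

### 2.1 The Basic Setup of Environments

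We consider two-player zero-sum Markov games with $S$ states, $H$ steps per episode, $G$ episodes, a fixed initial state $s^1$ and deterministic rewards. Normal-form games are the case $H=S=1$. The max-player receives $r$ and the min-player receives $1-r$. Their quantities carry the subscripts $+$ and $-$.

Two normalizations are used. Both players have $A\ge2$ actions, which can be arranged by duplicating actions. Rewards lie in $[1/4,3/4]$, which can be arranged by rescaling them before they enter the context.

With $\dagger$ denoting a best response, the Nash gap is
$$\mathrm{Gap}(\mu,\nu)=V^{\dagger,\nu}(s^1)-V^{\mu,\dagger}(s^1).$$

### 2.2 The Context Algorithm

We use V-learning as specified by Shi et al. (2024, Appendix G.1). For each pair $(h,s)$, a player keeps a score vector $y$, initially zero, and a value $V^h(s)$, initially $H-h+1$. Also $V^{H+1}=0$.

At the $n$-th visit her policy is $p_n=\mathrm{softmax}(y_n)$. After action $a_n$, reward $r$ and next state $s'$, she computes
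$$\ell_n=\frac{H-r-V^{h+1}(s')}{H},\qquad \tilde\ell_n(a)=\frac{\ell_n\mathbf 1\{a=a_n\}}{p_n(a)+\eta_n},\qquad y_{n+1}=-\frac{\eta_n}{\omega_n}\sum_{i\le n}\omega_i\tilde\ell_i,$$
$$\tilde V^h(s)\leftarrow(1-\alpha_n)\tilde V^h(s)+\alpha_n\big(r+V^{h+1}(s')+\beta_n\big),\qquad V^h(s)\leftarrow\min\{H-h+1,\tilde V^h(s)\}.$$
The parameters are
$$\alpha_n=\frac{H+1}{H+n},\qquad \omega_n=\frac{\alpha_n}{\prod_{j=2}^n(1-\alpha_j)},\qquad \eta_n=\sqrt{\frac{H\log A}{An}},\qquad \beta_n=c_0\iota\sqrt{\frac{H^3A}{n}}.$$
Here $\iota=\log(HSAG)$ and $c_0$ is a large constant. This is their bonus for a suitable confidence parameter.

All losses lie in $[\lambda,1]$ with $\lambda=1/(4H)$. The score update can be written as
$$y_{n+1}=\rho_ny_n-\eta_n\tilde\ell_n,\qquad \rho_n=\sqrt{\tfrac{n-1}{n}}\cdot\tfrac{n-1}{H+n-1}\ge1-\tfrac{H+1}{n}.\tag{1}$$

The *output policy* $\hat\mu$ uses the weights $\alpha_{n,i}=\alpha_i\prod_{j=i+1}^n(1-\alpha_j)$. It first draws $g$ uniformly from $[G]$. At $(h,s)$, let $g_1<\dots<g_n$ be the episodes before $g$ that visited this pair. The policy draws $i$ with probability $\alpha_{n,i}$, resets $g\leftarrow g_i$, and acts with the distribution used at that visit. If $n=0$, it acts uniformly. The policy $\hat\nu$ is defined in the same way.

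### 2.3 Tempered Decoding

**Definition 2.1 (Accuracy and Temperature).** A model is *$\zeta$-accurate* if, on every context, its log-probabilities are within $\zeta$ of those of V-learning. It is *exact* if $\zeta=0$. Decoding at temperature $\tau$ samples each action with probability proportional to the $(1+\xi)$-th power of its model probability, where $\xi=1/\tau-1$.

Theorem 3.4 of Shi et al. (2024) provides an exact transformer, under their assumption that a transformer block can perform division. Throughout, both players use the same temperature, and $(\mu^g,\nu^g)$ denotes the policies they sample from in episode $g$. We write
$$q(a)=\frac{p(a)^{1+\xi}}{W(p)},\qquad W(p)=\sum_ap(a)^{1+\xi},$$
for the tempered version of $p$. An exact model samples from $q_n$, but $\tilde\ell_n$ still divides by $p_n$.

If the term $\eta_n$ in that denominator is ignored, the expected loss estimate of action $a$ is its true loss multiplied by $p(a)^\xi/W(p)$. Rare actions thus look better than they are when $\tau<1$, and worse when $\tau>1$.

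**Other Notations.** The symbols $c,C,\lesssim,\asymp$ involve absolute constants unless stated otherwise. We set $\xi_0=\lambda/(800\log^2(eA))$.

## 3 Low-temperature Decoding

### 3.1 The Output Policy

The first result shows that cooling preserves the existing form of ICGP guarantee, in every Markov game.

**Theorem 3.1.** *For $\zeta$-accurate models with $0\le\xi\le\xi_0$ and $\zeta\le\xi_0$,*
$$\mathbb E\,\mathrm{Gap}(\hat\mu,\hat\nu)\lesssim\iota\sqrt{H^5SA/G}+H^2(\xi\log A+\zeta).$$

### 3.2 The Last Iterate

The output rule is an averaging procedure that runs outside the transformer. The next two theorems show that a cooled model does not need it.

Consider loss matrices $L_+,L_-$ with entries in $[\lambda,1]$ and constant sum $\sigma$. A *Luce equilibrium* is the tempered version $(q_+^*,q_-^*)$ of a pair satisfying
$$p_+^*(a)\propto (L_+q_-^*)(a)^{-1/\xi},\qquad p_-^*(b)\propto (L_-^\top q_+^*)(b)^{-1/\xi}.\tag{2}$$
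This is a quantal response equilibrium with a power-law response (Goeree et al., 2005). One exists by Brouwer's theorem.

**Theorem 3.2 (Normal-form Games).** *Let $H=1$ and $0<\xi\le\xi_0$. For $\zeta$-accurate models and every episode $g$,*
$$\mathbb E\,\mathrm{Gap}(\mu^g,\nu^g)\lesssim\xi\log A+\frac{1}{\sqrt\xi}\Big(\frac{A\log A}{g}\Big)^{1/4}+\frac\zeta\xi .$$
*For exact models, $(\mu^g,\nu^g)$ converges in mean to the Luce equilibrium, which is unique.*

For Markov games we use an episodic analogue of the irreducibility condition of Cai et al. (2023). A game is *$\kappa$-reachable* if every state that can occur at step $h$ does so with probability at least $\kappa$ under every policy pair.

**Theorem 3.3 (Markov Games).** *In a $\kappa$-reachable game, for $\zeta$-accurate models and $0<\xi\le\xi_0$,*
$$\mathbb E\,\mathrm{Gap}(\mu^G,\nu^G)\le\mathrm{poly}(H,S,A,1/\kappa,\iota)\cdot\Big(\xi+\frac1{\xi^2\sqrt G}+\frac\zeta\xi\Big).$$

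For large $G$, the choice $\xi=G^{-1/6}$ gives the rate $\tilde O(G^{-1/6})$ in both theorems. This rate survives a logit error of order $G^{-1/3}$ at every step.

**Proof Sketch.** For each player define
$$R_\pm=\sum_ap_\pm^*(a)^{1+\xi}p_\pm(a)^{-\xi},\qquad t_\pm=\frac{W(p_\pm^*)}{W(p_\pm)},\qquad R=R_+R_-.\tag{3}$$
Then $\xi^{-1}\log R_\pm$ is the Rényi divergence of order $1/\tau$ between $p^*_\pm$ and $p_\pm$.

The constant-sum structure bounds the drift of $R$ by a dissipative term plus the single cross term $-\sigma(1-t_+)(1-t_-)$. The dissipation is of first order in $\xi$. The cross term is of second order, with only a $\log^2A$ dependence on dimension. Hence $R-1$ contracts.

In a Markov game, the values barely move during the time that this contraction needs. Each state can therefore be treated as a perturbed matrix game.

### 3.3 The Exact Rate

**Theorem 3.4.** *For exact models, $0\le\xi\le\xi_0$ and $G$ larger than an absolute constant,*
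$$\sup_{2\times2\text{ games}}\mathbb E\,\mathrm{Gap}(\mu^G,\nu^G)\asymp\min\{1,\ \xi+G^{-1/4}\xi^{-1/2}\},$$
*where the right side is $1$ at $\xi=0$.*

The improvement over $\tau=1$ is thus a strict separation between the decoded model and the algorithm it imitates. The exponent $1/6$ comes from V-learning's step size, as a slower context algorithm shows.

**Corollary 3.5.** *Let $H=1$ and $0<\xi\le\xi_0$. Suppose the models exactly realize EXP3-IX, that is, update (1) with $\rho_n=1$ and constant $\eta=128\log G/(\xi G)$. Then*
$$\mathbb E\,\mathrm{Gap}(\mu^G,\nu^G)\lesssim\xi\log A+\xi^{-1}\sqrt{A\log G/G}.$$
*The best choice of $\xi$ gives $\tilde O((A/G)^{1/4})$.*

## 4 High-temperature Decoding

For $H=1$, V-learning's policy does not depend on $G$, so all horizons belong to one infinite process. *Matching pennies* is the game with $a,b\in\{\pm1\}$ and $r=1/2+ab/4$.

**Theorem 4.1.** *Let $H=1$, let the models be exact, and fix any $\tau>1$.*

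*(a) In every game and for every pure profile, $(\mu^g,\nu^g)$ converges to that profile with positive probability.*

*(b) In matching pennies, almost surely at least one player's strategy converges to a pure action. Consequently, almost surely,*
$$\liminf_{G}\mathrm{Gap}(\mu^G,\nu^G)\ge\tfrac14\qquad\text{and}\qquad\liminf_{G}\mathrm{Gap}(\hat\mu,\hat\nu)\ge\tfrac14 .$$

Part (a) includes profiles of strictly dominated actions. By Theorems 3.1 and 4.1(b), the limiting gap of the output policy in matching pennies is $O(1-\tau)$ just below $\tau=1$ and at least $1/4$ everywhere above it.

**Proof Sketch.** A heated decoder plays a rare action more often than the model believes. The action's estimated loss is inflated, so it becomes rarer still. Below a threshold, this effect outweighs any true advantage that the action has. In matching pennies, the potential that decreases under cooling increases under heating, which pushes play across the threshold.

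## 5 Conclusions

This work studied the decoder as part of an in-context game player. Because the model recomputes its importance weights from the context, temperature changes its learning dynamics. A small decrease acts as a regularizer and yields last-iterate guarantees without retraining. Any increase removes the equilibrium guarantee altogether.

## References

- Aouali, Brunel, Rohde, Korba (2023). Exponential smoothing for off-policy learning. *ICML*.
- Bailey, Piliouras (2018). Multiplicative weights update in zero-sum games. *EC*.
- Blumer, Juan, Kleinberg, Kumar, Rashtchian, Tomkins (2026). Asymptotic behavior of transformers. arXiv:2610.19358.
- Cai, Luo, Wei, Zheng (2023). Uncoupled and convergent learning in two-player zero-sum Markov games with bandit feedback. *NeurIPS*.
- de Rooij, van Erven, Grünwald, Koolen (2014). Follow the leader if you can, hedge if you must. *JMLR*.
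- Fiegel, Ménard, Kozuno, Valko, Perchet (2025). The harder path: Last iterate convergence for uncoupled learning in zero-sum games with bandit feedback. *ICML*.
- Fiegel, Ménard, Kozuno, Valko, Perchet (2026). Optimal last-iterate convergence in matrix games with bandit feedback using the log-barrier. arXiv:2604.15242.
- Foster (2026). Do language models mix? Experimental evidence from asymmetric matching pennies. arXiv:2611.33265.
- Goeree, Holt, Palfrey (2005). Regular quantal response equilibrium. *Experimental Economics*.
- Jin, Allen-Zhu, Bubeck, Jordan (2018). Is Q-learning provably efficient? *NeurIPS*.
- Jin, Liu, Wang, Yu (2021). V-learning: A simple, efficient, decentralized algorithm for multiagent RL. arXiv:2110.14555.
- Laskin et al. (2022). In-context reinforcement learning with algorithm distillation. arXiv:2210.14215.
- Lin, Bai, Mei (2023). Transformers as decision makers. arXiv:2310.08566.
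- Mertikopoulos, Papadimitriou, Piliouras (2018). Cycles in adversarial regularized learning. *SODA*.
- Mertikopoulos, Sandholm (2016). Learning in games via reinforcement and regularization. *Mathematics of Operations Research*.
- Muthukumar, Phade, Sahai (2020). On the impossibility of convergence of mixed strategies with no regret learning. arXiv preprint.
- Neu (2015). Explore no more: Improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*.
- Shi, Yang, Yang, Shen (2024). Transformers as game players. arXiv:2410.09701.
- van Erven, Harremoës (2014). Rényi divergence and Kullback–Leibler divergence. *IEEE Transactions on Information Theory*.
- E. Zhang et al. (2024). Transcendence: Generative models can outperform the experts that train them. *NeurIPS*.
- Y. Zhang (2026). Fast last-iterate convergence in zero-sum Markov games with bandit feedback. arXiv:2610.05968.

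## A An Overview of the Appendix

Appendix B discusses related work and limitations. Appendix C proves the contraction behind the last-iterate upper bounds, and Appendices D and E apply it to normal-form and Markov games. Appendix F proves the lower bound, and Appendix G treats high temperatures.

## B Additional Discussions

### B.1 Related Works

**Temperature.** E. Zhang et al. (2024) show that low-temperature sampling can outperform the experts behind a dataset, by denoising a mixture of them. The present effect needs only one expert and arises through feedback. Blumer et al. (2026) study how temperature affects the convergence of a transformer's token frequencies. Foster (2026) measures how language models mix in matching pennies at several temperatures. We know of no earlier analysis of temperature for a model that imitates a game-learning algorithm.

**Last-iterate Convergence.** Standard no-regret dynamics cycle or diverge in zero-sum games (Mertikopoulos et al., 2018; Bailey and Piliouras, 2018; Muthukumar et al., 2020). Cai et al. (2023) obtain convergence under bandit feedback by adding an entropy regularizer. Their rates are $t^{-1/6}$ in expectation for matrix games and nearly $t^{-1/9}$ for irreducible discounted games. Fiegel et al. (2025, 2026) reach $t^{-1/4}$ for matrix games, and Y. Zhang (2026) studies faster rates for Markov games. All of these works design new update rules, whereas here V-learning's update is left unchanged.

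**Techniques.** Tracking a regularized equilibrium under slowly changing values follows the plan of Cai et al. (2023). The implicit-exploration inequality is from Neu (2015), and the optimism argument in Appendix E.1 adapts Jin et al. (2021). Powers of importance weights appear in off-policy learning (Aouali et al., 2023), and Rényi entropy appears as a regularizer in Mertikopoulos and Sandholm (2016).

### B.2 Limitations and Future Works

- *Rates.* The rate $G^{-1/6}$ is sharp for this model in the stated temperature range. It is slower than the best rates of purpose-built algorithms. Corollary 3.5 attains the exponent $1/4$ only for a known horizon.
- *Finite pre-training data.* Uniform $\zeta$-accuracy is stronger than the average-case guarantee that Shi et al. (2024) obtain from finitely many games. We do not derive it from a sample size.
- *Other regimes.* Strong cooling ($\xi>\xi_0$) and last iterates without reachability are not covered.

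## C Proofs for the Contraction of the Rényi Potential

Let $0<\xi\le\xi_0$. Since $A^{-\xi}\le W(p)\le1$, we have
$$W(p)\ge\tfrac12,\qquad \frac{q(a)}{p(a)}\le A^\xi,\qquad \sum_a\frac{q(a)}{p(a)}\le A.\tag{4}$$
The last bound is Chebyshev's sum inequality.

Fix $L_\pm$ and a solution of (2). Let $v_\pm$ be the players' expected losses at $(q_+^*,q_-^*)$, so that $v_++v_-=\sigma\le2$. Condition (2) is equivalent to
$$(L_+q_-^*)(a)=v_+\frac{p_+^*(a)}{q_+^*(a)},\qquad (L_-^\top q_+^*)(b)=v_-\frac{p_-^*(b)}{q_-^*(b)}.\tag{5}$$
With the notation (3), we have $R_\pm\ge1$ and $t_\pm\in[1/2,2]$. Put $d_\pm=(1-1/R_\pm)/\xi$.

**Lemma C.1.** *For each player, $|t_\pm-1|\le10\sqrt2\,\xi\log(eA)\sqrt{d_\pm}$ and $\|q_\pm-q_\pm^*\|_1\lesssim\sqrt{d_\pm}$. Moreover, the gap of $(q_+,q_-)$ in the game $L_\pm$ is at most $2\xi\log A+C\sqrt{(R-1)/\xi}$.*

*Proof.* Let $D=\xi^{-1}\log R_\pm$, and omit the player's subscript. The Rényi divergence $D$ dominates the Kullback–Leibler divergence, which dominates the squared Hellinger distance (van Erven and Harremoës, 2014). Using $1-e^{-x}\ge\min\{x,1\}/2$,
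$$\|\sqrt p-\sqrt{p^*}\|_2^2\le\min\{D,2\}\le2d .$$
By (4), $\|q-q^*\|_1\le4(1+\xi)\|p-p^*\|_1\lesssim\sqrt d$.

Next let $f(x)=\sum_a(x_a^{2+2\xi}-x_a^2)$, so that $f(\sqrt p)=W(p)-1$. On the segment from $\sqrt p$ to $\sqrt{p^*}$ we have $\sum_ax_a^2\le1$ and
$$|\partial_af|\le2\xi x_a\max\{1,\log x_a^{-2}\}.$$
Split the coordinates at $x_a^2=(eA)^{-2}$. Since $u\log^2u$ increases on $(0,e^{-2}]$, this gives $\|\nabla f\|_2^2\le20\xi^2\log^2(eA)$. Hence $|W(p)-W(p^*)|\le5\xi\log(eA)\sqrt{2d}$. Dividing by $W(p)\ge1/2$ bounds $|t-1|$.

Finally, (4) and (5) show that every deviation from $(q_+^*,q_-^*)$ has loss at least $v_\pm A^{-\xi}$. The gap there is thus at most $\sigma\xi\log A$. The last claim follows because the gap is Lipschitz in $\ell_1$ and $d_++d_-\le(R-1)/\xi$. ∎

**Lemma C.2.** *Let $\|\bar\ell_+-L_+q_-\|_\infty\le\delta$ and $\|\bar\ell_--L_-^\top q_+\|_\infty\le\delta$. Then*
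$$\Gamma:=\sum_\pm\Big\langle\frac{t_\pm}{R_\pm}q_\pm^*-q_\pm,\ \bar\ell_\pm\Big\rangle\le-\frac\lambda8\Big(1-\frac1R\Big)+\frac{C\delta^2}{\lambda\xi}.$$

*Proof.* First let $\delta=0$. Put $X_+=q_+^{*\top}L_+q_-$ and $X_-=q_+^\top L_-q_-^*$, both at least $\lambda$. By (5) and the nonnegativity of the Rényi divergence,
$$X_+=\sigma-v_-\sum_bq_-(b)\frac{p_-^*(b)}{q_-^*(b)}=\sigma-v_-t_-\sum_bp_-(b)^{1+\xi}p_-^*(b)^{-\xi}\le\sigma-v_-t_- .$$
Similarly, $X_-\le\sigma-v_+t_+$. Therefore
$$\Gamma=\sum_\pm X_\pm t_\pm(1-\xi d_\pm)-\sigma\le-\sigma(1-t_+)(1-t_-)-\frac{\lambda\xi}2(d_++d_-).$$
By Lemma C.1, the cross term is at most $200\xi^2\log^2(eA)(d_++d_-)$. This is at most $\lambda\xi(d_++d_-)/4$ by the choice of $\xi_0$.

For general $\delta$, Lemma C.1 and $\xi d_\pm\le1$ give $\|(t_\pm/R_\pm)q_\pm^*-q_\pm\|_1\lesssim\sqrt{d_\pm}$. The perturbation therefore adds at most
$$C\delta\big(\sqrt{d_+}+\sqrt{d_-}\big)\le\frac{\lambda\xi}8(d_++d_-)+\frac{C'\delta^2}{\lambda\xi}.$$
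Conclude with $\xi(d_++d_-)\ge1-1/R$. ∎

**Lemma C.3 (One-step Contraction).** *Let both players update $y\leftarrow\rho y-\eta\tilde\ell$ with observed losses in $[0,1]$, where $\rho\in[1/2,1]$, $\eta\le1$ and $(1-\rho)\log A\le2A\eta^2$. Conditionally on the past, suppose that:*

- *each action pair $(a,b)$ has probability at most $2q_+(a)q_-(b)$;*
- *the vectors $\bar\ell_\pm(a)=\mathbb E[\ell_\pm\mathbf 1\{a\text{ is played}\}]/q_\pm(a)$ satisfy the hypothesis of Lemma C.2.*

*Then, with $\varepsilon=A\eta+\delta^2/(\lambda\xi)$ and an absolute constant $C_1$,*
$$\mathbb E R_{\rm new}-1\le\rho\Big(1-\frac{\lambda\xi\eta}8\Big)(R-1)+C_1\xi\eta\,\varepsilon R.\tag{6}$$

By (1), V-learning meets the conditions on $\rho$ and $\eta$ whenever $n\ge2H+2$.

*Proof.* Split the update into $y'=y-\eta'\tilde\ell$, where $\eta'=\eta/\rho\le2\eta$, followed by multiplication by $\rho$.

Consider one player, who plays $a$ and observes $\ell$. Put $x=\eta'\ell/(p(a)+\eta)$ and $u(a)=p^*(a)^{1+\xi}p(a)^{-\xi}/R_\pm$. The first step multiplies $R_\pm$ by exactly
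$$\big(1-p(a)(1-e^{-x})\big)^\xi\big(1+u(a)(e^{\xi x}-1)\big).$$
We have $1-e^{-x}\ge x/(1+x)$. Also $e^{\xi x}-1\le\xi x/(1-\xi x)\le\xi\eta'\ell/p(a)$, because $\xi\eta'\le\eta$. The factor is thus at most $(1-m)(1+k)$, where
$$m=\xi\eta'\ell\,\frac{p(a)}{p(a)+3\eta}\in[0,1],\qquad k=\xi\eta'\ell\,\frac{u(a)}{p(a)}\ge0 .$$
For the two players together,
$$R'/R\le1-m_+-m_-+k_++k_-+m_+m_-+k_+k_- .$$
The identity $q(a)u(a)/p(a)=(t_\pm/R_\pm)q^*(a)$ and (4) give
$$\mathbb Ek_\pm=\xi\eta'\frac{t_\pm}{R_\pm}\langle q_\pm^*,\bar\ell_\pm\rangle,\qquad \mathbb Em_\pm\ge\xi\eta'\langle q_\pm,\bar\ell_\pm\rangle-12\xi A\eta^2 .$$
They also give $\mathbb E[m_+m_-+k_+k_-]\lesssim\xi^2\eta^2$. Hence $\mathbb ER'\le R(1+\xi\eta'\Gamma+C\xi A\eta^2)$, and Lemma C.2 bounds $\Gamma$.

For the second step, $\log R$ is a sum of log-sum-exp functions of the scores, so $R$ is convex in $(y_+,y_-)$. At zero scores, $R\le A^{2\xi}\le1+3\xi\log A$. Thus $R_{\rm new}-1\le\rho(R'-1)+6\xi A\eta^2$, which proves (6). ∎

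## D Proofs for Normal-form Games

*Proof of Theorem 3.2.* We may assume $\zeta\le c\xi$, since the bound is otherwise trivial. The sampled distributions are within a factor $e^{3\zeta}$ of $q_\pm$. Lemma C.3 therefore applies for $n\ge4$, with $\lambda=1/4$ and $\delta\lesssim\zeta$.

Let $\varepsilon_n=A\eta_n+\delta^2/(\lambda\xi)$ and $e_n=\mathbb ER_n-1$. Let $n_0\ge4$ be the first index with $C_1A\eta_{n_0}\le\lambda/64$. Then $n_0\lesssim A\log A$ and $\varepsilon_{n_0}\gtrsim1$. For $g<n_0$ the claimed bound is trivial.

Since $\|y_4\|_\infty\le3$, we have $R_4\lesssim1$. By (6),
$$\mathbb ER_{n_0}\lesssim\exp\Big(C_1\xi\sum_{n<n_0}\eta_n\varepsilon_n\Big)\le\exp\big(C\xi\log^2(eA)+C\delta^2\log A\big)\lesssim1 .$$
For $n\ge n_0$ we have $C_1\varepsilon_n\le\lambda/32$, so (6) gives
$$e_{n+1}\le\rho_n(1-\lambda\xi\eta_n/16)e_n+C_1\xi\eta_n\varepsilon_n .$$
Choose a constant $C_2\ge32C_1/\lambda$ with $e_{n_0}\le C_2\varepsilon_{n_0}$. If $e_n\le C_2\varepsilon_n$, then $e_{n+1}\le\rho_nC_2\varepsilon_n\le C_2\varepsilon_{n+1}$, because $\rho_n\le\eta_{n+1}/\eta_n$. Thus $e_n\le C_2\varepsilon_n$ for all $n\ge n_0$.

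Lemma C.1 and Jensen's inequality now give the gap bound. Passing from $q_\pm$ to the sampled distributions adds $O(\zeta)$. For $\zeta=0$ they also give
$$\mathbb E\|q_{\pm,n}-q_\pm^*\|_1\lesssim\sqrt{A\eta_n/\xi}.\tag{7}$$
This holds for every solution of (2), so the solution is unique. ∎

*Proof of Corollary 3.5.* The claim is trivial unless $C_1A\eta\le\lambda/16$. In that case, (6) with $\rho=1$ and $\delta=0$ gives $e_{n+1}\le(1-\xi\eta/64)e_n+C_1\xi A\eta^2$. Since $e_1\le1$, we get $e_G\le1/G+CA\eta\lesssim A\eta$. Apply Lemma C.1. ∎

## E Proofs for Markov Games

### E.1 Value Estimates and the Output Policy

Let $\theta=e^{3\zeta}A^\xi-1\lesssim\xi\log A+\zeta$. By (4), each action is sampled with probability at most $(1+\theta)p(a)$.

The weights $\alpha_{n,i}$ increase in $i$ and sum to one. By Jin et al. (2018, Lemma 4.1),
$$n^{-1/2}\le\sum_i\alpha_{n,i}i^{-1/2}\le2n^{-1/2},\qquad \sum_{n\ge i}\alpha_{n,i}=1+1/H .$$

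**Lemma E.1.** *Let $\ell_i^\circ(a)$ be the conditional mean loss of action $a$ at the $i$-th visit to $(h,s)$. With probability at least $1-1/G$, for both players and all $h,s,n,a$,*
$$\sum_{i\le n}\alpha_{n,i}\big(\ell_i-\ell_i^\circ(a)\big)\le\theta+C\iota\sqrt{HA/n}.$$

*Proof.* We may assume $n\ge HA$. Consider exponential weights on nonnegative loss vectors $c_i$, with nonincreasing rates $\epsilon_i$. Its regret is at most
$$\frac{\log A}{\epsilon_n}+\sum_{i\le n}\min\Big\{\langle p_i,c_i\rangle,\ \frac{\epsilon_i}2\langle p_i,c_i^2\rangle\Big\}.$$
This is the mix-loss decomposition of de Rooij et al. (2014), combined with $e^{-x}\le1-x+x^2/2$.

Take $c_i=\omega_i\tilde\ell_i$ and $\epsilon_i=\eta_{i-1}/\omega_{i-1}$, with $\epsilon_1=\epsilon_2$. Use the first entry of the minimum for $i\le2H+1$. For larger $i$, use the second entry and $\epsilon_i\omega_i\le2\eta_i$. Since $\langle p_i,\tilde\ell_i\rangle=\ell_i-\eta_i\|\tilde\ell_i\|_1$, normalizing the weights gives
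$$\sum_i\alpha_{n,i}\big(\ell_i-\tilde\ell_i(a)\big)\le\frac{\alpha_n\log A}{\eta_n}+\frac{2H+1}n+2\sum_i\alpha_{n,i}\eta_i\|\tilde\ell_i\|_1 .\tag{8}$$
For $0\le w\le\eta_i$, the inequality $e^x\le1/(1-x)$ yields
$$e^{w\tilde\ell_i(a)}\le1+w\ell_i\mathbf 1\{a_i=a\}/p_i(a).$$
The conditional mean of the right side is at most $\exp(w(1+\theta)\ell_i^\circ(a))$. By the resulting supermartingale, any fixed weights $w_i\ge0$ satisfy
$$\sum_iw_i\tilde\ell_i(a)\le(1+\theta)\sum_iw_i\ell_i^\circ(a)+C\iota\max_i(w_i/\eta_i),$$
except with probability $e^{-C\iota}$. Apply this with $w_i=\alpha_{n,i}$ and with $w_i=\alpha_{n,i}\eta_i$. A union bound and (8) complete the proof. ∎

Let $V_\pm^{g,h}$ be the value estimates at the start of episode $g$. Let $V^{*,h}$ be the minimax value, and put $\Delta^{g,h}=V_+^{g,h}+V_-^{g,h}-(H-h+1)$. Write $\hat\mu^{g,h},\hat\nu^{g,h}$ for the output policies started at step $h$ with index $g$.

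**Lemma E.2.** *Always $\Delta^{g,h}\ge0$ and $\sum_{g\le G}\Delta^{g,h}(s^{g,h})\lesssim\iota\sqrt{H^5SAG}$. On the event of Lemma E.1,*
$$V^{\dagger,\hat\nu^{g,h}}\le V_+^{g,h}+H^2\theta,\qquad V^{\hat\mu^{g,h},\dagger}\ge V_+^{g,h}-\Delta^{g,h}-H^2\theta.$$
*In particular, $|V_+^{g,h}-V^{*,h}|\le\Delta^{g,h}+H^2\theta$ on that event.*

*Proof.* Both players average the same transitions, and their rewards sum to one. So after $n\ge1$ visits to $(h,s)$,
$$\Delta^{g,h}(s)\le\sum_i\alpha_{n,i}\big(\Delta^{g_i,h+1}(s^{g_i,h+1})+2\beta_i\big),\tag{9}$$
with equality if neither value is truncated. If one value is truncated, then $\Delta^{g,h}(s)\ge0$ directly. Nonnegativity follows by backward induction.

Summing (9) along the trajectory gives
$$\sum_g\Delta^{g,h}(s^{g,h})\le SH+\Big(1+\frac1H\Big)\sum_g\Delta^{g,h+1}(s^{g,h+1})+C\iota\sqrt{H^3SAG}.$$
Iterating over $h$ proves the bound on the sum when $G\ge S$. For $G<S$, use $\Delta\le H$.

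Let $P$ be the transition operator. By Lemma E.1 and the choice of bonus,
$$\tilde V_+^{g,h}(s)\ge\max_a\sum_i\alpha_{n,i}\,\mathbb E_{b\sim\nu^{g_i,h}}\big[r+PV_+^{g_i,h+1}\big](s,a,b)-H\theta .$$
Revealing the sampled index after step $h$ can only help a best responder. Hence $V^{\dagger,\hat\nu^{g,h}}(s)$ is at most the same maximum with $V^{\dagger,\hat\nu^{g_i,h+1}}$ in place of $V_+^{g_i,h+1}$.

Backward induction proves the first inequality; unvisited states and truncated values satisfy it trivially. The same argument for the min-player proves the second. The minimax value lies between the two best-response values. ∎

*Proof of Theorem 3.1.* On the event of Lemma E.1, the gap is at most $G^{-1}\sum_g\Delta^{g,1}(s^1)+2H^2\theta$. The complement of that event contributes at most $H/G$. ∎

### E.2 Proof of Theorem 3.3

Let $\mathsf P$ denote a polynomial in $H,S,A,1/\kappa,\iota$, which may change between occurrences. The gap never exceeds $H$. We may therefore assume that $\xi^{-2}G^{-1/2}+\zeta/\xi$ is smaller than the reciprocal of any fixed such polynomial.

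Set $K=\lceil C\iota/(\kappa\lambda\xi\eta_G)\rceil\le\mathsf P\sqrt G/\xi$ and $g_0=G-K$. Under this assumption, $g_0>G/2$.

**Step 1: A good event.** With probability $1-O(1/G)$, two properties hold at the start of episode $g_0$:

1. Every possible pair $(h,s)$ has at least $\bar n=\kappa G/4$ visits.
2. Every entry of every $p_\pm$ is at least $p_{\min}/e$, where $p_{\min}=1/(AHG^2)$.

The first property follows from a Chernoff bound for adapted indicators.

For the second, $\log\mathrm{softmax}(y)(a)$ is concave in $y$. Multiplying the scores by $\rho_n$ thus leaves $p(a)$ at least $\min\{p(a),1/A\}$. Subtracting $\eta_n\tilde\ell_n$ lowers only the played action's probability, by a factor of at most $e$. The property can therefore fail only if an action with $p(a)<p_{\min}$ is played at some time, which has probability $O(1/G)$.

Condition on a history up to $g_0$ with both properties.

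**Step 2: Freezing the game.** By (9) and Lemma E.2, every possible pair satisfies
$$\Delta^{g_0,h}(s)\lesssim\frac H{\bar n}\,\iota\sqrt{H^5SAG}+\beta_{\bar n}\le\frac{\mathsf P}{\sqrt G}.$$
Since $\beta_{\bar n}\le H$, each later episode changes a value estimate by $O(H^2/\bar n)$. The total change up to episode $G$ is at most $\mathsf P/(\xi\sqrt G)$.

Fix $(h,s)$ and define
$$L_+=\frac{H-r-PV_+^{g_0,h+1}}H,\qquad L_-=\frac{H+h-1}H-L_+ .$$
Both matrices have entries in $[\lambda,1]$. At time $g_0$, the min-player's actual mean loss matrix is $L_--P\Delta^{g_0,h+1}/H$. So Lemma C.3 applies at every later visit to $(h,s)$, with $\delta\le C\zeta+\mathsf P/(\xi\sqrt G)$. Its parameter $\varepsilon$ is at most
$$\bar\varepsilon:=\mathsf P\Big(\frac1{\sqrt G}+\frac{\zeta^2}\xi+\frac1{\xi^3G}\Big)\le\frac\lambda{16C_1}.$$

**Step 3: Contraction.** Let $R_g$ be the potential of this frozen game at the start of episode $g$. Each episode visits $(h,s)$ with conditional probability at least $\kappa$, and $\eta_G\le\eta_n\le\eta_{\bar n}$. By (6),
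$$\mathbb E[R_{g+1}-1]\le\Big(1-\frac{\kappa\lambda\xi\eta_G}{16}\Big)\mathbb E[R_g-1]+C_1\xi\eta_{\bar n}\bar\varepsilon .$$
Step 1 gives $R_{g_0}\le e/p_{\min}$, so the choice of $K$ yields $\mathbb E[R_G-1]\le\mathsf P\bar\varepsilon$.

By Lemma C.1, the expected gap of $(q_+,q_-)$ in the frozen game is at most $\mathsf P(\xi+\xi^{-2}G^{-1/2}+\zeta/\xi)$. Here we used that $G^{-1/4}\xi^{-1/2}$ is the geometric mean of the first two terms.

**Step 4: The Nash gap.** Let $Q^{*,h}=r+PV^{*,h+1}$. On the event of Lemma E.1, Lemma E.2 and Step 2 show that $Q^{*,h}(s,\cdot,\cdot)$ is within $\mathsf P/\sqrt G+H^2\theta$ of the frozen payoff matrix $H(1-L_+)$.

For any Markov policy pair, backward induction bounds the Nash gap by twice the sum, over $h$, of the largest statewise gap in $Q^{*,h}$. Bound each maximum by a sum over states and apply Step 3.

Replacing $q_\pm$ by the sampled policies costs $O(H^2\zeta)$, by coupling the two episodes. The exceptional events cost $O(H/G)$. ∎

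## F Proofs for the Lower Bound

In matching pennies, let $z_\pm$ be the log-odds of action $+1$ under $p_\pm$, and write $|z|=|z_+|+|z_-|$. The mean action under $q_\pm$ is $M(z_\pm)$, where $M(x)=\tanh((1+\xi)x/2)$. Thus
$$\mathrm{Gap}(q_+,q_-)=\big(|M(z_+)|+|M(z_-)|\big)/4 .\tag{10}$$
Define
$$U(x)=\log\cosh(x/2)+\xi^{-1}\log\cosh(\xi x/2),\qquad \Phi=U(z_+)+U(z_-),$$
omitting the second term of $U$ when $\xi=0$. In this appendix and the next, $\Delta$ denotes a one-step increment, $\mathbb E_n$ is conditional expectation, and $\eta=\eta_n\asymp n^{-1/2}$.

**Lemma F.1.** *Fix $\xi>-1$ and $B>0$. For exact models, large $n$ and $|z_\pm|\le B$,*
$$|\Delta\Phi|\le C\eta(|z|+\eta),\qquad \mathbb E_n\Delta\Phi\ge-\frac\eta2\sum_\pm M(z_\pm)\tanh\frac{\xi z_\pm}2+\eta^2(c-C|z|).$$
*The constants and the threshold on $n$ depend on $\xi$ and $B$, uniformly over $\xi\in[0,1]$.*

*Proof.* By (1),
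$$\Delta z_+=-(1-\rho_n)z_+-\frac{\eta a_n\ell_n}{p_+(a_n)+\eta}.$$
Hence $\eta/10\le|\Delta z_\pm|\le C\eta$ for large $n$. Since $|U'(x)|\le C|x|$, the first claim follows.

The mean loss of action $a$ is $1/2\mp aM(z_\mp)/4$, and
$$\frac{q_\pm(a)}{p_\pm(a)}=e^{a\xi z_\pm/2}\frac{\cosh(z_\pm/2)}{\cosh((1+\xi)z_\pm/2)},\qquad U'(x)=\frac{\sinh((1+\xi)x/2)}{2\cosh(x/2)\cosh(\xi x/2)}.$$
Substituting these gives
$$U'(z_\pm)\,\mathbb E_n\Delta z_\pm=\frac\eta2M(z_\pm)\Big(\pm\frac{M(z_\mp)}2-\tanh\frac{\xi z_\pm}2\Big)+O(\eta^2|z|).$$
The products $M(z_+)M(z_-)$ cancel in the sum over players. Since $U''(0)=(1+\xi)/4$, the second-order Taylor terms contribute at least $\eta^2(c-C|z|)$. ∎

*Proof of Theorem 3.4.* The upper bound follows from Theorem 3.2. We prove the two parts of the lower bound separately.

**Fluctuation.** Consider matching pennies. Let $\varrho^2=\varrho_0^2\min\{1,\eta_G/\xi\}$ for a small constant $\varrho_0$, and put $X_n=\Phi_n/\varrho^2$. Fix a smooth nondecreasing $\varphi$ with $\varphi(x)=x$ on $[0,1/2]$ and $\varphi=1$ on $[1,\infty)$.

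Let $G/2\le n<G$ and $s_n=\eta_n^2/\varrho^2$. Then $s_n=O(G^{-1/2})$ and $\sum_ns_n\gtrsim1$. We claim that
$$\mathbb E_n\Delta\varphi(X_n)\ge s_n\big(c'-C'\varphi(X_n)\big)\tag{11}$$
for constants $0<c'\le C'$. Note that $\Phi\asymp|z|^2$ on bounded sets.

Suppose first that $X_n\ge2$. If both $|z_\pm|\le3$, Lemma F.1 gives $|\Delta\Phi|\le\Phi/2$. Otherwise some $|z_\pm|$ exceeds $3$, and it remains at least $1$ after the step. In either case $X_{n+1}\ge1$, so (11) holds.

Now suppose that $X_n<2$, so that $|z|\lesssim\varrho_0$. Lemma F.1 and $\xi\varrho^2\le\eta_n$ give
$$\mathbb E_n\Delta X_n\ge s_n(c-CX_n),\qquad (\Delta X_n)^2\le Cs_n(X_n+s_n).$$
By Taylor's theorem, $\mathbb E_n\Delta\varphi(X_n)\ge s_n\big(c\varphi'(X_n)-CX_n-Cs_n\big)$. On $[0,2]$ we have $\varphi'\ge1-2\varphi$ and $x\le4\varphi(x)$. This proves (11) for large $G$.

Taking expectations in (11) and iterating,
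$$\mathbb E\varphi(X_G)\ge\frac{c'}{C'}\Big(1-e^{-C'\sum_ns_n}\Big)\gtrsim1 .$$
By (10), the gap is at least $c\min\{1,\sqrt\Phi\}\gtrsim\varrho\,\varphi(X_G)$. Its expectation is therefore at least a constant times $\min\{1,G^{-1/4}\xi^{-1/2}\}$.

**Bias.** If $\eta_G/\xi$ exceeds a small constant, the preceding bound is already of constant order. Otherwise, give the max-player's two actions the rewards $1/2+\xi/4$ and $1/2$, regardless of $b$. By (2), $q_+^*(1)/q_+^*(2)\le e^2$. By (7), $\mathbb E\mu^G(2)\gtrsim1$. The gap equals $\xi\mu^G(2)/4$, so its expectation is at least $c\xi$. ∎

## G Proofs for High-temperature Decoding

Let $H=1$ and $-1<\xi<0$, and put $\epsilon=(48A)^{-1/|\xi|}$. Constants in this appendix may depend on $A$ and $\xi$.

**Lemma G.1.** *Fix an action $a$, and let $X_n=p_n(a)$. Against any opponent, almost surely either $X_n\to0$ or $\liminf X_n\ge\epsilon$. Moreover, given any history with $X_m\le\epsilon/4$, the probability that $X_n\to0$ is $1-o(1)$, uniformly as $m\to\infty$.*

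*Proof.* Split the update as in Lemma C.3, and let $n$ be large. In the first step, the normalizing factor lies in $[1-\eta',1]$. If $a$ is played, its unnormalized weight drops by $X_n(1-e^{-x})\le\eta'$. When $X_n\ge\eta$, this drop is at least
$$\frac{\eta'\ell_nX_n}{X_n+3\eta}\ge\frac{\eta'}{16}.$$
The second step changes each probability by $O(1/n)$, since $0\le u^\rho-u\le(1-\rho)/\rho$ on $[0,1]$. Hence $|\Delta X_n|\le C\eta_n$.

For $\eta_n\le X_n\le\epsilon$, we have $q_n(a)\ge X_n^{1-|\xi|}/A\ge48X_n$. Therefore
$$\mathbb E_n\Delta X_n\le\eta'\big(2X_n-q_n(a)/16\big)+C/n\le-\eta_nX_n+C/n .$$
Fix $0<u<v\le\epsilon$. For large $n$, the drift is at most $-u\eta_n/2$ while $X_n\in[u,v]$. This has two consequences.

First, $X_n$ cannot remain in $[u,v]$ forever. This follows from optional stopping, because $X_n$ is bounded and $\sum_n\eta_n=\infty$.

Second, take a small constant $\gamma>0$ depending on $u$, and let $m$ be large. For $n\ge m$, the process $\exp(\gamma\sqrt m\,X_n)$ is a supermartingale until $X_n$ leaves $[u,v]$. Indeed, the conditional mean of its ratio is at most
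$$1-c\gamma u\sqrt{m/n}+C\gamma^2m/n\le1 .$$
Starting from $X_m\in[u,(u+v)/2]$, the probability of exiting above $v$ is thus at most $\exp(-\gamma\sqrt m(v-u)/2)$, which is summable in $m$.

The increments tend to zero. By the Borel–Cantelli lemma, every rational interval in $(0,\epsilon)$ is therefore upcrossed only finitely often. So $X_n$ converges whenever $\liminf X_n<\epsilon$, and the first consequence forces the limit to be zero.

For the last claim, take $[u,v]=[\epsilon/4,3\epsilon/4]$ and sum the exit bound over all starting times from $m$ onward. ∎

*Proof of Theorem 4.1.* **(a)** Fix a profile $(a_0,b_0)$. Every action always has positive probability. So, with positive probability, each player spends the first $m-1$ rounds cycling through her actions other than $a_0$ or $b_0$.

Since $\omega_i=i$ for $H=1$, the scores of $a_0$ and $b_0$ are then zero, while all other scores are at most $-c\sqrt m$. For large $m$, Lemma G.1 and a union bound show that all other probabilities tend to zero with conditional probability at least $1/2$.

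**(b)** By Lemma G.1, almost surely either one player converges to a pure action, or both $|z_\pm|$ eventually stay below $B=\log(2/\epsilon)$. We rule out the second case.

For $\xi<0$, the term $-\frac12\sum_\pm M(z_\pm)\tanh(\xi z_\pm/2)$ in Lemma F.1 is continuous and is positive away from the origin. In a small neighborhood of the origin, that lemma gives $\mathbb E_n\Delta\Phi\ge c\eta_n^2/2$. On the rest of the box, it gives $\mathbb E_n\Delta\Phi\ge c'\eta_n-C\eta_n^2$. The drift is therefore at least $c''/n$ throughout the box, for large $n$.

The function $\Phi$ is bounded up to the exit time, and $\sum_n1/n=\infty$. By optional stopping, the process almost surely leaves the box after every sufficiently large starting time.

Hence one player converges to a pure action, and (10) gives the bound for the last iterate. Her output policy is a weighted average of her iterates, in which the weight of any fixed iterate tends to zero. It converges to the same pure action, and (10) applies again. ∎
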